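# When Is Trimming Free? Rigidity and Flexibility of Trimmed Maximum Likelihood in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The trimmed maximum likelihood estimator fits a generalized linear model after discarding the least likely $\alpha$ fraction of the data. We ask for which models $\alpha$ can be fixed in advance without leaving an error that persists on clean data. We allow every log-concave normalization of the likelihood and labels of any dimension. If trimming is unbiased on an interval of levels, however short, then the model is Gaussian and the estimator is least trimmed squares. For a single level this is false: for every $\alpha$ we construct a model with bounded labels in which trimming at level $\alpha$ is exactly unbiased. In the Gaussian model we also find the worst-case error under label corruption, and show that trimming more than necessary improves it.

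## 1 Introduction

In a generalized linear model (GLM), a label $y$ has density $c(y)\exp(\theta^\top y-b(\theta))$, where $\theta=\beta^\top x$ is linear in the covariates. A popular defense against corrupted labels alternates between dropping the least likely $\alpha$ fraction of the sample and refitting on the rest. Awasthi, Das, Kong and Sen [ADKS22] proved that this procedure is nearly minimax optimal for Gaussian, Poisson and binomial regression. Their theorems set the trimming level $\alpha$ proportional to the corruption rate $\varepsilon$.

A user rarely knows $\varepsilon$ and will trim, say, ten percent. The error should then still vanish as the data become clean. *For which GLMs does it?*

The question involves a choice that ordinary maximum likelihood does not see. The factor $c(y)$ depends on the reference measure. Changing that measure leaves the model and the refitting step unchanged, but it changes which points are dropped. Ranking points by their deviance is one such change, and it can remove the bias even in a skewed model. This happens for the gamma family [BGY05, KW20], whose natural parameter is confined to a half-line. We work, as [ADKS22] do, with models in which $\theta$ is unrestricted. There, no choice of reference measure repairs a range of levels.

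**Theorem 1.1 (Informal).** *Consider a GLM with labels in $\mathbb R^k$ and any reference measure for which $c$ is log-concave. The trimmed estimator is asymptotically unbiased for all $\alpha$ in some interval if and only if the model is Gaussian and the reference measure is Lebesgue. For discrete labels, it is biased at every level.*

One might expect a single level to force the same conclusion. It does not.

**Theorem 1.2 (Informal).** *For every $\alpha\in(0,1)$ there is a log-concave GLM with labels in a bounded interval for which the trimmed estimator at level $\alpha$ is Fisher consistent, for every design and every true coefficient.*

In the Gaussian model, fixing $\alpha$ in advance is even beneficial.

**Theorem 1.3 (Informal).** *In Gaussian regression with sub-Gaussian covariates and an $\varepsilon$ fraction of corrupted labels, alternating minimization at a small level $\alpha\ge4\varepsilon$ has worst-case error $\Theta(\varepsilon\sqrt{\log(1/\varepsilon)\log(1/\alpha)})$.*

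For $\alpha\asymp\varepsilon$ this is the rate $\varepsilon\log(1/\varepsilon)$ of [ADKS22]. A constant $\alpha$ needs no knowledge of $\varepsilon$ and gives $\varepsilon\sqrt{\log(1/\varepsilon)}$, the rate known for Huber regression [PJL20].

**Outline of the paper.** Sections 2 and 3 cover earlier work and definitions. Section 4 treats an interval of levels and Section 5 a single level. The appendices contain the remaining proofs and the results that we quote.

## 2 Related Work

Least trimmed squares is due to Rousseeuw [Rou84], and likelihood versions were studied by Hadi and Luceño [HL97], among others. Čížek [Čiž08] developed asymptotics for general trimmed estimators under an identification hypothesis. Our question is when such a hypothesis can hold. Guarantees for alternating minimization under adversarial corruption appear in [BJK15, PJL20, ADKS22].

It is well known that downweighting unlikely points usually requires a correction term, and that this term is the gradient of an explicit integral [EK01]. Identity (2) below is an instance. Bianco, García Ben and Yohai [BGY05] and Kobayashi and Watanabe [KW20] give models in which the correction vanishes for losses based on the deviance.

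The closest converse comes from hypothesis testing. Bar-Lev, Bshouty and Letac [BBL02] showed, under regularity conditions, that the two-sided likelihood ratio test and the optimal unbiased test coincide only for the normal, gamma and inverse Gaussian families. In our language, this treats scalar labels, trimming by deviance, and all levels at once. Bar-Lev and Hoessly [BH26] prove related characterizations for other two-sided $p$-values, including the one ordered by density. The same three families have exact saddlepoint approximations [Dan80, BJ85], and higher dimensions contain further examples [Har18].

Theorem 1.1 requires the parameter space to be all of $\mathbb R^k$. Within that class it goes beyond these results in three ways: the dimension is arbitrary, the reference measure is an unknown with no assumed smoothness, and only an interval of levels is used. We know of no earlier example like Theorem 1.2.

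Our use of analytic wave front sets for a Radon transform follows Boman and Quinto [BQ87]. The construction in Section 5 uses the long-wave method familiar from lattice travelling waves [FP99].

## 3 Preliminaries

**Definition 3.1 (Model).** A model consists of a $\sigma$-finite measure $\nu$ on $\mathbb R^k$, not concentrated on a hyperplane, and a function $c=e^{-h}$ such that
$$f(y\mid\theta)=\exp(\theta^\top y-h(y)-b(\theta))$$
is a probability density with respect to $\nu$ for every $\theta\in\mathbb R^k$. We write $P_\theta$ for this law and $\ell_\theta(y)=-\log f(y\mid\theta)$ for the loss. Given $x\in\mathbb R^d$, a clean label has law $P_{\beta^{*\top}x}$, where $\beta^*\in\mathbb R^{d\times k}$.

The function $b$ is real analytic and strictly convex, and $P_\theta$ has mean $\nabla b(\theta)$. A *least squares model* is one in which each $P_\theta$ is Gaussian and $\nu$ is a multiple of Lebesgue measure.

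**Definition 3.2 (Log-concave model).** A model is log-concave if $\nu$ is carried by an open convex set $K$, the function $h$ is finite and convex on $K$, and every set $\{y\in K:\ell_\theta(y)\le\tau\}$ is compact.

Gaussian, Poisson and binomial regression are log-concave in their usual normalizations, with factorials interpolated by the gamma function. So is any family with a Lebesgue density under trimming by deviance, which takes $h$ to be the convex conjugate of $b$.

**Definition 3.3 (Design).** A design is a law for $x$ with mean zero, identity covariance, and $\Pr(|v^\top x|>s)\le8e^{-s^2/2}$ for all unit $v$ and all $s>0$.

**Definition 3.4 (Stationary point).** Fix $\alpha\in(0,1)$ and a sample of size $n$. A set $S$ is *selected at* $\beta$ if it consists of $\lceil(1-\alpha)n\rceil$ indices with the smallest losses $\ell_{\beta^\top x_i}(y_i)$. We call $\beta$ *$\gamma$-stationary* if, for some such set,
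$$G_n(\beta,S)=\frac1n\sum_{i\in S}x_i\big(y_i-\nabla b(\beta^\top x_i)\big)^\top$$
has norm at most $\gamma$.

Every local minimizer of the trimmed loss is $0$-stationary, as is every fixed point of alternating minimization. The next definition therefore describes a failure of all of them at once.

**Definition 3.5 (Bias).** A model is *biased at level $\alpha$* if there are a design, a coefficient $\beta^*$ and $r>0$ with the following property. On clean i.i.d. data, almost surely for all large $n$, no $r$-stationary point lies within distance $r$ of $\beta^*$. Otherwise the model is *unbiased at level $\alpha$*.

## 4 An Interval of Trimming Levels

### 4.1 Algorithm and results

> **Algorithm 1 (Alternating minimization at level $\alpha$).** Start from any $\beta^{(0)}$. For $j=0,1,\dots$, take a set $S$ selected at $\beta^{(j)}$, and let $\beta^{(j+1)}$ maximize the likelihood on $S$.

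This is the main loop of [ADKS22, Algorithm 1], without their preliminary removal of the largest labels.

**Theorem 4.1 (Rigidity).** *For a log-concave model, the following are equivalent.*

1. *It is unbiased at every level in some nonempty open interval.*
2. *It is unbiased at every level in $(0,1)$.*
3. *It is a least squares model.*

**Proposition 4.2 (Discrete labels).** *A log-concave model whose labels lie in a set with no accumulation point is biased at every level.*

In both results, the bias is witnessed by bounded designs with $d=k+1$ and $\beta^*=(I_k,0)^\top$. In particular, the dependence on the trimming level cannot be removed from error bounds for Algorithm 1 in Poisson or binomial regression.

**Theorem 4.3 (Gaussian regression).** *There are absolute constants $\alpha_0,c_0,C>0$ such that the following holds. Let $y=\beta^{*\top}x+\eta$ with independent $\eta\sim N(0,1)$, let $0<4\varepsilon\le\alpha\le\alpha_0$, and put*
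$$\mathrm{err}=\varepsilon\sqrt{\log(1/\varepsilon)\log(1/\alpha)}.$$

1. *If $n\ge C(d+\log(1/\delta))/\varepsilon^2$, then with probability $1-\delta$, for every replacement of at most $\varepsilon n$ labels, every start and every $j$,*
$$\|\beta^{(j)}-\beta^*\|\le2^{-j}\|\beta^{(0)}-\beta^*\|+C\,\mathrm{err}.$$
2. *For $x\sim N(0,1)$, there is an adversary such that, almost surely for all large $n$, it replaces at most $\varepsilon n$ labels and every $0$-stationary point has error at least $c_0\,\mathrm{err}$.*

### 4.2 Proof sketch

Let $\pi_\theta$ be the image of $\nu$ under $\ell_\theta$, and let $N(\theta,\tau)=\nu(\ell_\theta\le\tau)$. Note that $N(\theta,\tau)\le e^\tau$.

**Unbiasedness fixes the size of the retained region.** The expected trimmed score is the gradient of the mass of the density above the cutoff. Trimming thus pulls the estimate toward parameters whose densities are more concentrated. If there is no pull, then $N(\theta,\tau)$ is independent of $\theta$ for a band of cutoffs $\tau$.

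**A band determines all cutoffs.** Lift $\nu$ to the graph of $h$. Level sets of the loss become hyperplane sections, so the measures $\pi_\theta$ form a Radon transform. The lifted measure lies on one side of a supporting hyperplane at each of its points. By a theorem of Kashiwara, an analytic singularity in any other direction spreads along a whole pencil of hyperplanes. This pencil crosses the band, where we can rule the singularity out. Analytic continuation then applies.

**Only the Gaussian has the same loss distribution everywhere.** Now $\int f(y\mid\theta)^p\,d\nu$ is independent of $\theta$, even for complex $p$. Large complex $p$ shows that the difference quotients of $b$ along lines have nonnegative imaginary part in the upper half-plane. A real entire function with this property is affine.

### 4.3 Proof of Theorem 4.1

The three steps are the following lemmas about a log-concave model, proved in Appendix A.

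**Lemma 4.4.** *Under statement 1 of Theorem 4.1, there is a nonempty open interval $J$ such that, for each $\tau\in J$, the number $N(\theta,\tau)$ is positive and independent of $\theta$.*

**Lemma 4.5.** *If such an interval exists, then $\pi_\theta$ is independent of $\theta$.*

**Lemma 4.6.** *If $\pi_\theta$ is independent of $\theta$, then the model is a least squares model.*

*Proof of Theorem 4.1.* The lemmas give $1\Rightarrow3$, and $2\Rightarrow1$ is trivial. In a least squares model, the residual at $\beta^*$ is symmetric and independent of $x$. The loss is an even function of the residual and has a continuous law. Hence $G=0$ in Lemma A.1 below, which gives $3\Rightarrow2$. ∎

## 5 Result for a Single Trimming Level

The population version of the trimmed loss is the integral of the lowest $1-\alpha$ quantiles of the loss. It equals
$$\mathcal L_\alpha(\beta)=\sup_\tau\big\{\mathbb E\min(\ell_{\beta^\top x}(y),\tau)-\alpha\tau\big\}.$$

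**Theorem 5.1 (Flexibility).** *For every $\alpha\in(0,1)$ there are a log-concave model with labels in a bounded interval of $\mathbb R$ and a number $\tau$ such that, for all $\theta\in\mathbb R$,*
$$P_\theta(\ell_\theta\le\tau)=1-\alpha,\qquad \mathbb E_\theta[y\mid\ell_\theta\le\tau]=b'(\theta).\tag{1}$$
*This model is unbiased at level $\alpha$. For every design and every $\beta^*$, the unique minimizer of $\mathcal L_\alpha$ is $\beta^*$.*

The construction, given in Appendix B, starts from the Gaussian model and introduces a small, slowly varying skewness $a(s)$. Here $s$ is the coordinate in which $\nu$ is Lebesgue measure. To leading order, (1) requires $a'-a^2/3$ to be constant. A nonzero constant $a$ gives a gamma family or its mirror image. The solution
$$a(s)=-\delta\tanh(\delta s/3)$$
joins these two, which makes the labels bounded and the parameter space all of $\mathbb R$.

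We correct this approximate solution to an exact one. The correction needs the linearized equations to have no resonant frequency. A trigonometric identity shows that they have none, for any $\alpha$.

## 6 Conclusion

Among log-concave GLMs with unrestricted natural parameter, only least squares can be trimmed without bias over a range of levels. Any one level, however, is also served by a non-Gaussian model. Our bias statements are qualitative. We have not determined whether two levels already force a least squares model, or whether one level does so when $\nu$ is required to be Lebesgue measure.

## Appendix A: Proofs for Section 4

### A.1 From samples to level sets

**Lemma A.1.** *Write $\ell(\beta)=\ell_{\beta^\top x}(y)$, and suppose that $B=\sup_{\|\beta-\beta^*\|\le1}\|\nabla\ell(\beta)\|$ is square integrable. Suppose also that $\Pr(\ell(\beta^*)\le\tau)=1-\alpha$ and $\Pr(\ell(\beta^*)=\tau)=0$. Put*
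$$G=\mathbb E\big[x(y-\nabla b(\beta^{*\top}x))^\top\mathbf 1\{\ell(\beta^*)\le\tau\}\big].$$
*For each $\gamma>0$ there is $r>0$ such that, almost surely for all large $n$, we have $\|G_n(\beta,S)-G\|\le\gamma$ whenever $\|\beta-\beta^*\|\le r$ and $S$ is selected at $\beta$. In particular, $G\neq0$ implies bias at level $\alpha$.*

The moment condition holds for bounded designs, for bounded labels, and for least squares models.

*Proof.* Let $S^*=\{i:\ell_i(\beta^*)\le\tau\}$ and $S'=\{i:\ell_i(\beta)\le\tau\}$. These sets differ only at indices with $|\ell_i(\beta^*)-\tau|\le rB_i$. The frequency of such indices converges to a number $p(r)$, and $p(r)\to0$ as $r\to0$.

The sets $S$ and $S'$ are nested, and $|S^*|/n\to1-\alpha$. Hence $|S\triangle S^*|\le(2p(r)+o(1))n$. By Cauchy–Schwarz and the strong law, uniformly in $\beta$ and $S$,
$$\|G_n(\beta,S)-G\|\le\sqrt{2p(r)\,\mathbb EB^2}+\mathbb E\sup_{\|\beta'-\beta^*\|\le r}\|\nabla\ell(\beta')-\nabla\ell(\beta^*)\|+o(1).$$
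The first two terms tend to zero with $r$. ∎

Define the excess mass
$$\mathcal E(\theta,\tau)=\int\big(f(y\mid\theta)-e^{-\tau}\big)_+\,d\nu=\int_{-\infty}^\tau e^{-s}N(\theta,s)\,ds.$$
It takes values in $[0,1]$ and is locally Lipschitz in $\theta$.

For fixed $y$, the function $\theta\mapsto\ell_\theta(y)$ is strictly convex, so its level sets are Lebesgue null. By Fubini, for each $\tau$ we have $\nu(\ell_\theta=\tau)=0$ for almost every $\theta$. At such $\theta$, dominated convergence gives
$$\nabla_\theta\mathcal E(\theta,\tau)=\mathbb E_\theta\big[(y-\nabla b(\theta))\mathbf 1\{\ell_\theta\le\tau\}\big].\tag{2}$$

Let $Q_\rho$ be the law obtained by conditioning $N(0,I_k)$ on the ball of radius $\rho$ and rescaling to identity covariance. It converges to $N(0,I_k)$ in total variation. For large $\rho$, its density is at most twice the Gaussian density.

Let $F_\rho$ and $F$ be the distribution functions of $\ell_z(y)$, with $y\sim P_z$, when $z\sim Q_\rho$ and $z\sim N(0,I_k)$ respectively. They are continuous by the Fubini argument above, and $F_\rho\to F$.

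**Lemma A.2.** *Let $\rho$ be large. If the model is unbiased at level $1-F_\rho(\tau)$, then $\mathcal E(\cdot,\tau)$ is a polynomial of degree at most two on the support of $Q_\rho$.*

*Proof.* Let $z\sim Q_\rho$, and let $m$ be a function with $|m|\le1$ that is orthogonal in $L^2(Q_\rho)$ to all affine functions. Draw $\xi\in\{\pm1\}$ with $\mathbb E[\xi\mid z]=m(z)$.

Then $x=(z,\xi)$ has mean zero and identity covariance. Its law is at most four times that of a Gaussian vector paired with an independent uniform sign, so it is a design. Take $\beta^{*\top}x=z$. By Lemma A.1, $G=0$. By (2), the last row of this equation reads
$$\int m(z)\,\nabla\mathcal E(z,\tau)\,dQ_\rho(z)=0.$$
Choose $m$ to be a small multiple of $\partial_j\mathcal E$ minus its projection on the affine functions. This shows that each $\partial_j\mathcal E$ is affine almost everywhere. ∎

*Proof of Lemma 4.4.* Let $J$ be the set of $\tau$ for which $1-F(\tau)$ lies in the given interval of levels. It is a nonempty open interval. For $\tau\in J$, Lemma A.2 applies to every large $\rho$. Thus $\mathcal E(\cdot,\tau)$ is a bounded polynomial on $\mathbb R^k$, and so it is constant.

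Taking right derivatives in $\tau$ shows that $N(\cdot,\tau)$ is constant. It is positive because $F(\tau)>0$. ∎

*Proof of Proposition 4.2.* Suppose that the model is unbiased at $\alpha$. Fix a large $\rho$, and choose $\tau$ with $F_\rho(\tau)=1-\alpha$.

Only finitely many labels have $\ell_\theta\le\tau+1$ for some $\theta$ in the support of $Q_\rho$. So on an open set of $\theta$ of full $Q_\rho$-measure, no label has loss exactly $\tau$, and the set $A$ of labels with smaller loss is locally constant. There,
$$\mathcal E(\theta,\tau)=P_\theta(A)-e^{-\tau}\nu(A).$$

By Lemma A.2, the bounded analytic function $\theta\mapsto P_\theta(A)$ is a polynomial, hence a constant $p$. The measure $(\mathbf 1_A-p)P_0$ then has zero Laplace transform, so $A$ is empty or contains every label.

It follows that the polynomial $\mathcal E(\cdot,\tau)$ is constant. If it is zero, $A$ is always empty. Otherwise $A$ always contains every label. In either case $F_\rho(\tau)\in\{0,1\}$, a contradiction. ∎

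### A.2 Continuation from a band

*Proof of Lemma 4.5.* Let $m(\theta)=\min_K\ell_\theta$. This function is continuous, and $m(\theta)\le\inf J$ because $N(\theta,\cdot)>0$ on $J$.

Let $u$ be the image of $\nu$ under $y\mapsto(y,h(y))$. By Definition 3.2, the graph of $h$ is closed and $u$ is locally finite. Moreover, the hyperplanes $\{(y,s):s-\theta^\top y=a\}$, for $(\theta,a)$ in a bounded set, meet the graph inside one compact set. We may therefore apply Fact C.1 to $u$, after a cutoff that does not affect the hyperplanes in question.

In the coordinates $(\theta,\tau)$ with $\tau=a+b(\theta)$, the Radon transform $Ru$ is the measure $d\theta\,\pi_\theta(d\tau)$.

**Step 1: singularities seen from the band.** On the open set $\{a+b(\theta)\in J\}$, the transform $Ru$ depends only on $a+b(\theta)$. It is thus annihilated by the vector fields $\partial_{\theta_j}-\partial_jb(\theta)\,\partial_a$. By Fact C.1(a), its analytic wave front set there contains only multiples of $(\nabla b(\theta),1)$. Fact C.1(b) now gives, for all $\sigma\ne0$,
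$$\ell_\theta(y)\in J\ \text{ and }\ y\ne\nabla b(\theta)\quad\Longrightarrow\quad\big((y,h(y)),\,\sigma(-\theta,1)\big)\notin WF_A(u).\tag{3}$$

**Step 2: $Ru$ is analytic on $\{\tau>m(\theta)\}$.** Suppose that it is not analytic at a point $(\theta_1,\tau_1)$ of this set. By Fact C.1(b), there are $y\in K$ and $\sigma\ne0$ such that $\ell_{\theta_1}(y)=\tau_1$ and the covector $\sigma(-\theta_1,1)$ lies in $WF_A(u)$ over $(y,h(y))$.

Let $\theta_0$ be a subgradient of $h$ at $y$. Then $y$ minimizes $\ell_{\theta_0}$ but not $\ell_{\theta_1}$, so $\theta_0\ne\theta_1$. The measure $u$ is supported in a half-space with normal $(-\theta_0,1)$ whose boundary contains $(y,h(y))$.

Put $\theta_t=\theta_0+t(\theta_1-\theta_0)$. By Fact C.1(c), for every $t\neq0$ the covector
$$\frac\sigma t(-\theta_t,1)=\sigma(-\theta_1,1)+\sigma\,\frac{1-t}t\,(-\theta_0,1)$$
also lies in $WF_A(u)$ over $(y,h(y))$.

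The function $t\mapsto\ell_{\theta_t}(y)$ is strictly convex on $\mathbb R$, hence unbounded above. At $t=0$ it equals $m(\theta_0)\le\inf J$. It therefore takes values in $J$ on a nonempty open set of $t$. Since $\nabla b(\theta_t)=y$ for at most one $t$, this contradicts (3).

**Step 3: conclusion.** For continuous compactly supported $\chi$, the integral $\int\chi\,d\pi_\theta$ is continuous in $\theta$. So Step 2 shows that every $\pi_\theta$ has an analytic density on $(m(\theta),\infty)$.

Take $\theta,\theta'$ with $m(\theta)\le m(\theta')=:m'$. The two densities agree on $J$, and hence on $(m',\infty)$. The two measures give the same mass to $(-\infty,\tau]$ for $\tau\in J$, and both integrate $e^{-s}$ to one. On $(-\infty,m']$ they therefore have the same mass and the same integral of $e^{-s}$.

On that half-line, $\pi_{\theta'}$ is concentrated at $m'$. Hence
$$\int_{(-\infty,m']}(e^{-s}-e^{-m'})\,d\pi_\theta(s)=0.$$
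So this part of $\pi_\theta$ is also concentrated at $m'$, and $\pi_\theta=\pi_{\theta'}$. ∎

### A.3 Identifying the Gaussian

*Proof of Lemma 4.6.* Moving constants between $h$, $b$ and $\nu$, we may assume that $b(0)=0$ and that $h$ has $\nu$-essential infimum zero. For $\operatorname{Re}p\ge1$, put
$$M(p)=\int e^{-ph}\,d\nu.$$
Then $|M|\le1$, the function $M$ is holomorphic for $\operatorname{Re}p>1$, and $M(p)^{1/p}\to1$ as $p\to+\infty$.

Fix $v\in\mathbb R^k$. The function $\Lambda_p(z)=\int e^{pzv^\top y-ph}\,d\nu$ is entire, since $P_0$ has all exponential moments. As $\pi_{zv}=\pi_0$, for real $z$ we have
$$\Lambda_p(z)=M(p)\,e^{p\,b(zv)}.\tag{4}$$

Consequently $\Lambda_{\sqrt2}'/\Lambda_{\sqrt2}=\sqrt2\,\Lambda_1'/\Lambda_1$ on $\mathbb C$. Logarithmic derivatives have integer residues, so $\Lambda_1$ has no zeros. Thus $b(zv)$ extends to an entire function, and (4) holds for all complex $z$. The function $\psi(z)=b(zv)/z$ is entire and is real on $\mathbb R$.

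We claim that $\operatorname{Im}\psi\ge0$ on the upper half-plane. For $z$ in that half-plane, $\zeta=i/z$ has positive real part. Take $p=\lambda\zeta$, with $\lambda>0$ and $\lambda\operatorname{Re}\zeta\ge1$. Then $pz$ is purely imaginary, so $|\Lambda_p(z)|\le1$. By (4),
$$\log|M(\lambda\zeta)|\le\lambda\operatorname{Im}\psi(i/\zeta).$$

If the claim fails, there are $a>0$ and a nonempty open subset $O$ of the right half-plane on which $\operatorname{Im}\psi(i/\zeta)<-a$. Choose a closed disc $D$ in the open right half-plane, with real center $\rho$, whose interior meets $O$. For large $\lambda$, the function $\zeta\mapsto\log|M(\lambda\zeta)|$ is subharmonic and nonpositive on $D$. Averaging over $D$ gives
$$\log M(\lambda\rho)\le-a\lambda\,|D\cap O|/|D|.$$
This contradicts $M(p)^{1/p}\to1$ and proves the claim.

A classical argument now shows that $\psi$ is affine. Write $\psi=\sum_j a_jz^j$. For $j\ge1$,
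$$a_jr^j=\frac2\pi\int_0^\pi\operatorname{Im}\psi(re^{is})\sin(js)\,ds.$$
Since $|\sin js|\le j\sin s$ on $[0,\pi]$, we get $|a_j|r^j\le ja_1r$ for all $r>0$. Hence $a_j=0$ for $j\ge2$.

Every projection of $P_0$ is therefore Gaussian. So $e^{-h}\nu=P_0=N(\mu,\Sigma)$, with $\Sigma$ nonsingular. By (4) with $p=2$, the measure $e^{-2h}\nu$ has the Laplace transform of $M(2)\,N(\mu,\Sigma/2)$. Dividing the two measures shows that $e^{-h}$ is proportional to the density of $N(\mu,\Sigma)$. Thus $\nu$ is a multiple of Lebesgue measure. ∎

### A.4 Gaussian regression

*Proof of Theorem 4.3.* Put $L=\log(1/\alpha)$ and $\lambda=\varepsilon\sqrt{\log(1/\varepsilon)}$, and work on the event of Fact C.2. By Cauchy–Schwarz, any $2\varepsilon n$ indices contribute at most $C\lambda$ to $\frac1n\sum_i|v^\top x_i|$, for every unit $v$.

Fix $\beta$ and a selected set $S$. Let $\Delta=\beta^*-\beta$, let $r=\eta+\Delta^\top x$ be the uncorrupted residual, and let $t$ be the largest observed absolute residual in $S$.

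**The threshold.** At most $\alpha n$ observed absolute residuals exceed $t$, and at least $\alpha n$ are at least $t$. By Fact C.2(a),
$$\alpha/2\le\Pr(|r|>t)\le2\alpha.\tag{5}$$
In particular, $t\le C(1+\|\Delta\|)\sqrt L$.

**From the sample to the population.** Let $\psi(r)=r\,\mathbf 1\{|r|\le t\}$. The sums $G_n(\beta,S)$ and $\frac1n\sum_i\psi(r_i)x_i$ differ only at corrupted indices and at indices with $|r_i|=t$. There are at most $2\varepsilon n$ of these, so the difference has norm at most $Ct\lambda$.

Next clip $v^\top x$ at $\pm T$, where $T=C\sqrt{\log(1/\varepsilon)}$. This affects at most $2\varepsilon n$ indices. It changes the empirical and population means of $\psi(r)v^\top x$ by at most $Ct\lambda$. The clipped product is a signed mixture, of total mass $4tT$, of indicators of intersections of three half-spaces. By Fact C.2(a),
$$\|G_n(\beta,S)-\mathbb E[\psi(r)x]\|\le Ct\lambda.$$

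**The population term.** The function $q(a)=\Pr(|\eta+a|>t)$ is even and increases with $|a|$. Also,
$$|q''(a)|=\big|\mathbb E[(\eta^2-1)\mathbf 1\{|\eta+a|>t\}]\big|\le\sqrt{2q(a)}.$$
Since $q'(0)=0$, it follows that
$$|a-\mathbb E\psi(\eta+a)|=|aq(a)+q'(a)|\le3|a|\sqrt{q(a)}.\tag{6}$$
By Cauchy–Schwarz, the bounded fourth moments of the design, and (5), we obtain $\|\mathbb E[\psi(r)x]-\Delta\|\le C\sqrt\alpha\,\|\Delta\|$.

**Contraction.** Since $\lambda\sqrt L\le C\sqrt\alpha$, these bounds combine to
$$\|G_n(\beta,S)-\Delta\|\le C\sqrt\alpha\,\|\Delta\|+C\,\mathrm{err}.$$
The next iterate is $\beta+H^{-1}G_n(\beta,S)$, where $H=\frac1n\sum_{i\in S}x_ix_i^\top$ satisfies $\|H-I\|\le C\alpha L$. For small $\alpha_0$, its error is at most $\|\Delta\|/2+C\,\mathrm{err}$. This proves part 1.

**Lower bound.** By equivariance, take $\beta^*=0$. Define $z$ and $t_0$ by $\Pr(x>z)=\varepsilon/2$ and $\Pr(|\eta|>t_0)=2\alpha$. The adversary sets $y_i=t_0/2$ whenever $x_i\in[z,2z]$. This event has probability between $\varepsilon/4$ and $\varepsilon/2$. By Borel–Cantelli, the event of Fact C.2 holds for all large $n$.

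Let $\beta$ be $0$-stationary. By part 1, $2z|\Delta|\le C\varepsilon\log(1/\varepsilon)\sqrt L\le t_0/4$. So the corrupted residuals lie in $[t_0/4,3t_0/4]$. Since $q(0)\le\Pr(|r|>t)\le2\alpha$, we have $t\ge t_0$. All corrupted points are therefore selected, and they contribute at least $(\varepsilon/4-o(1))zt_0/4$ to $G_n$.

By the uniform law of large numbers over bounded $(\Delta,t)$, the clean points contribute $\mathbb E[\psi(r)x\mathbf 1\{x\notin[z,2z]\}]+o(1)$. By (6), this has absolute value at most $4|\Delta|+o(1)$. The two contributions cancel, so $|\Delta|\ge\varepsilon zt_0/64-o(1)$. This is at least $c_0\,\mathrm{err}$. ∎

## Appendix B: Construction for a Single Level

### B.1 Setup and proof of Theorem 5.1

Fix $\alpha$, and choose $t$ with $\Pr(|N(0,1)|\le t)=1-\alpha$. Constants in this appendix may depend on $\alpha$. Let $\mathcal X$ be the space of bounded continuous maps $\mathbb R\to\mathbb R^2$, with the supremum norm. For $U=(a,w)\in\mathcal X$ with $\|U\|<1/20$, define
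$$A(s)=\int_0^sa,\qquad y(s)=\int_0^se^{A},\qquad\vartheta(s)=\int_0^s(1+w)e^{-A},\qquad H(s)=\int_0^s\vartheta\,y'.$$

The curve $(y(s),H(s))$ is the graph of a strictly convex function $h$, with slope $\vartheta(s)$. Let $y\mapsto\theta(u)y+\kappa(u)$ be its chord through the points $s=u\pm t$, and put
$$\Gamma_u(s)=\theta(u)y(s)+\kappa(u)-H(s).$$
This function is positive exactly on $(u-t,u+t)$. It is the unique solution of
$$\Gamma_u''=a\Gamma_u'-1-w,\qquad\Gamma_u(u\pm t)=0.\tag{7}$$
Moving outward from $u\pm t$, the slope $|\Gamma_u'|$ grows at rate at least $9/10$ while it is at most one. Hence
$$\Gamma_u(s)\le t+2-|s-u|\qquad\text{for }|s-u|\ge t.\tag{8}$$

Let $Z(u)$ and $I(u)$ be the integrals of $e^{\Gamma_u}$ over $\mathbb R$ and over $[u-t,u+t]$. Let $\bar y(u)$ and $\bar y_{\rm in}(u)$ be the corresponding weighted means of $y$. Define
$$W=\log\frac IZ,\qquad E(u)=\frac{\bar y_{\rm in}(u)-\bar y(u)}{y(u+t)-y(u-t)}.$$
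Differentiating in $u$ gives
$$W'=\rho E,\qquad\text{where }\ \rho(u)=\Gamma_u'(u-t)-\Gamma_u'(u+t).\tag{9}$$
The factor $\rho$ is bounded below by a positive constant, and it equals $2t$ when $U=0$.

We want $Z$ and $W$ to be constant. These functions are smoother than $U$. To compensate for that, we solve equations for
$$\mathcal F(U)=(1-\partial_u^2)\,(\log Z,\ W+E).$$
Write $\|V\|_*=\sup_s|V(s)|/(1+s^2)$, and let $e_1$ be the constant function $(1,0)$. The next three lemmas are proved in Section B.2.

**Lemma B.1.** *The map $\mathcal F$ takes values in $\mathcal X$, and $\mathcal F(U)(u)=\Phi(U(u+\cdot))$ for a $C^3$ map $\Phi$. For $0\le j\le3$, uniformly in $U$,*
$$|D^j\Phi(U)[V_1,\dots,V_j]|\le C\prod_i\|V_i\|_*.$$
*The functions $\log Z$, $W$ and $E$ are bounded.*

In particular, $L=D\mathcal F(0)$ is convolution with a finite matrix-valued measure that has a finite second moment. Below, $(1+\partial)^{-1}$ denotes convolution with $e^{-s}\mathbf 1\{s>0\}$.

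**Lemma B.2.** *We have $L=\tilde L\circ\operatorname{diag}(\partial(1+\partial)^{-1},1)$, where $\tilde L$ and $\tilde L^{-1}$ are convolutions with finite matrix-valued measures. If $v,\bar v$ denote the columns of the total mass of $\tilde L$, then $\bar v_2>0$.*

**Lemma B.3.** *$D^2\Phi(0)[e_1,e_1]=-\frac23v$.*

*Proof of Theorem 5.1.* **An approximate solution.** For small $\delta>0$, put
$$a_\delta(s)=-\delta\tanh(\delta s/3),\qquad U_\delta=(a_\delta,\ \delta^2w_0),\qquad w_0=\frac{v_2}{3\bar v_2}.$$
By Lemma B.2, $L$ maps $e_1$ to $0$, the function $(s,0)$ to $v$, and the constant $(0,1)$ to $\bar v$. We have $a_\delta'=O(\delta^2)$ and $a_\delta''=O(\delta^3)$. Taylor's formula, with Lemmas B.1 and B.3, gives
$$\mathcal F(U_\delta)=\Phi(0)+\big(a_\delta'-a_\delta^2/3\big)v+\delta^2w_0\bar v+O(\delta^3).$$
Since $a_\delta'-a_\delta^2/3=-\delta^2/3$, this equals $z+O(\delta^3)$ for a constant vector $z$. By the choice of $w_0$, we have $z_2=\log(1-\alpha)$.

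**A right inverse.** We show that $D\mathcal F(U_\delta)$ has a right inverse of norm $O(1/\delta)$. Given $\phi\in\mathcal X$ with $\|\phi\|\le1$, let $(\psi_1,\psi_2)=\tilde L^{-1}\phi$, and set
$$\zeta(s)=\cosh^{-2}(\delta s/3)\int_0^s\cosh^2(\delta s'/3)\,\psi_1(s')\,ds',\qquad V=(\psi_1+\zeta,\ \psi_2).$$
Then $\zeta'=\psi_1+\frac23a_\delta\zeta$, with $\|\zeta\|=O(1/\delta)$ and $\|\zeta'\|=O(1)$. By Lemma B.2,
$$LV=\phi+\tilde L\Big((1+\partial)^{-1}\big(\tfrac23a_\delta\zeta\big),\,0\Big)=\phi+\tfrac23a_\delta\zeta\,v+o(1).$$
The last step holds uniformly in $\phi$ as $\delta\to0$, because $a_\delta\zeta$ is bounded and has derivative $O(\delta)$.

In the norm $\|\cdot\|_*$, we have $U_\delta(u+\cdot)=a_\delta(u)e_1+O(\delta^2)$ and $V(u+\cdot)=\zeta(u)e_1+O(1)$. Lemmas B.1 and B.3 therefore give
$$\big(D\mathcal F(U_\delta)-L\big)V=-\tfrac23a_\delta\zeta\,v+O(\delta).$$
Adding the two displays yields $D\mathcal F(U_\delta)V=\phi+o(1)$. The map $\phi\mapsto V$ is linear, so a Neumann series produces a right inverse $T$ with $\|T\|=O(1/\delta)$.

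**An exact solution.** Consider the map
$$\phi\longmapsto\phi+z-\mathcal F(U_\delta+T\phi)$$
on a ball of radius $C'\delta^3$. Its value at zero is $O(\delta^3)$, and its Lipschitz constant is $O(\|T\|^2C'\delta^3)=O(C'\delta)$. For large $C'$ and small $\delta$, it is a contraction of the ball. We obtain $U=U_\delta+O(\delta^2)$ with $\mathcal F(U)=z$.

The operator $1-\partial^2$ is injective on bounded functions, so $\log Z=z_1$ and $W+E=z_2$. By (9), $W'=-\rho(W-z_2)$. The only solution bounded on $\mathbb R$ is $W=z_2$, and then $E=0$.

**The model.** We have $a\le-\delta/2$ near $+\infty$ and $a\ge\delta/2$ near $-\infty$. Thus $A\to-\infty$ at least linearly at both ends. It follows that $y$ maps $\mathbb R$ onto a bounded interval $K$, and that $\vartheta$ maps onto $\mathbb R$. The chord slope $\theta(u)$ lies between $\vartheta(u-t)$ and $\vartheta(u+t)$, so it also takes every real value. By (8), $h\to\infty$ at both ends of $K$.

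Let $\nu$ be the image of Lebesgue measure under $y$. Together with $h$, it defines a log-concave model in which
$$\ell_{\theta(u)}(y(s))=z_1-\Gamma_u(s).$$
For $\tau=z_1$, the retained region is $s\in[u-t,u+t]$. The identities $W=\log(1-\alpha)$ and $E=0$ are then exactly (1). Lemma A.1 applies with $G=0$, so the model is unbiased at level $\alpha$.

Finally, by (1),
$$\frac d{d\theta}\,\mathbb E_{\theta^*}\min(\ell_\theta,\tau)=P_{\theta^*}(\ell_\theta\le\tau)\,\big(\mathbb E_\theta[y\mid\ell_\theta\le\tau]-\mathbb E_{\theta^*}[y\mid\ell_\theta\le\tau]\big).$$
The conditional mean on a fixed interval increases strictly with the natural parameter. So this derivative has the sign of $\theta-\theta^*$. For $\beta\ne\beta^*$, the predictors $\beta^\top x$ and $\beta^{*\top}x$ differ with positive probability, and therefore
$$\mathcal L_\alpha(\beta)\ge\mathbb E\min(\ell_{\beta^\top x},\tau)-\alpha\tau>\mathbb E\min(\ell_{\beta^{*\top}x},\tau)-\alpha\tau=\mathcal L_\alpha(\beta^*).\qquad∎$$

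### B.2 Proofs of the three lemmas

*Proof of Lemma B.1.* The functions $y$ and $H$ are $C^2$. Hence so are $\theta,\kappa,Z,W,E$, and $\mathcal F(U)$ is continuous. Translating $U$ translates the solutions of (7) and changes $y$ by an increasing affine map, which does not affect $E$. This gives the stated form, with $\Phi(U)=\mathcal F(U)(0)$.

Carry out the differentiations at $u=0$. They express $\Phi$, as well as $\log Z(0)$, $W(0)$ and $E(0)$, as smooth functions of the following quantities:

- the values of $y$, $H$ and their first two derivatives at $\pm t$;
- the integrals of $y^me^{\Gamma_0}$, for $0\le m\le3$, over $[-t,t]$ and over $\mathbb R$.

The only denominators are powers of $I$, $Z$ and $y(t)-y(-t)$, all of which are bounded below.

Differentiate the formulas for $y$ and $H$ up to three times in $U$, in directions with $\|V_i\|_*\le1$. Each differentiation costs at most a polynomial factor in $|s|$. Since $|a|\le1/20$, the results and their first two $s$-derivatives are $O(e^{|s|/10})$. This controls the quantities in the first item.

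By (8), the integrands in the second item and their first three $U$-derivatives are $O(e^{6|s|/10-|s|})$. Dominated convergence completes the proof. ∎

*Proof of Lemma B.2.* **The symbol.** At $U=0$ we have $\Gamma_0=G(s):=(t^2-s^2)/2$. By (7), the first variation solves
$$\dot\Gamma''=-(sa+w),\qquad\dot\Gamma(\pm t)=0.$$
For $(a,w)=(0,e^{i\omega s})$, its even part is $(\cos\omega s-\cos\omega t)/\omega^2$. The resulting variation of $(\log Z,W)$ at $u=0$ is
$$\mathbf r(\omega)=\omega^{-2}\big(p(\omega),q(\omega)\big),\qquad p=g-\cos\omega t,\quad q=\gamma-g.$$
Here $g=e^{-\omega^2/2}$ and $\gamma=\mathbb E[\cos\omega\xi\mid|\xi|\le t]$, with $\xi\sim N(0,1)$.

For $(a,w)=(e^{i\omega s},0)$, the variation is $-i\mathbf r'(\omega)$. By (9), $\dot E=\dot W'/(2t)$. So $L$ acts on the frequency $\omega$ by the matrix
$$\hat L(\omega)=(1+\omega^2)\begin{pmatrix}1&0\\0&1+\frac{i\omega}{2t}\end{pmatrix}\begin{pmatrix}-i\mathbf r'(\omega)&\mathbf r(\omega)\end{pmatrix}.$$
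Let $M(\omega)=\hat L(\omega)\operatorname{diag}\big(\frac{1+i\omega}{i\omega},1\big)$. It is smooth, since $\mathbf r$ is smooth and even. The columns of $M(0)$ are $v=-\mathbf r''(0)$ and $\bar v=\mathbf r(0)$. In particular,
$$\bar v_2=\tfrac12\big(1-\mathbb E[\xi^2\mid|\xi|\le t]\big)>0.$$

**No resonances.** To show that $M(\omega)$ is invertible for every real $\omega$, it suffices to prove that the odd function $D=pq'-p'q$ vanishes only at zero, and there to order exactly five.

Let $\lambda=2\varphi(t)/(1-\alpha)$, where $\varphi$ is the standard normal density. Direct differentiation for $p$, and integration by parts for $q$, give
$$p'+\omega p=t\sin\omega t-\omega\cos\omega t,\qquad q'+\omega q=\lambda\sin\omega t,\qquad p(0)=q(0)=0.$$
Solve these linear equations and substitute into $D=p(q'+\omega q)-q(p'+\omega p)$. With $X=\omega t>0$, the result is
$$D=\frac{\lambda g}{t^2}\int_0^Xe^{x^2/(2t^2)}\,j(x)\,dx,\qquad j(x)=X\cos X\sin x-x\cos x\sin X.$$

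For $0\le x\le X$, put $s_\pm=X\pm x$. Integrating $j$ and using the product formulas gives the identity
$$\int_x^Xj=-(s_+-\sin s_+)\sin^2\frac{s_-}2-(s_--\sin s_-)\sin^2\frac{s_+}2.$$
The right side is nonpositive, and it vanishes for only finitely many $x$. The weight $e^{x^2/(2t^2)}$ is positive and strictly increasing. Integration by parts therefore gives $D<0$ for every $\omega>0$. As $\omega\to0$, the same identity gives $D=-\lambda t^3\omega^5/12+O(\omega^7)$.

**High frequencies.** Integration by parts gives $q=\lambda\sin(\omega t)/\omega+O(\omega^{-2})$, and the remainder's first two derivatives are also $O(\omega^{-2})$. Hence
$$M(\omega)=\begin{pmatrix}-it\sin\omega t&-\cos\omega t\\[2pt]\frac\lambda2\cos\omega t&\frac{i\lambda}{2t}\sin\omega t\end{pmatrix}+O(1/|\omega|),$$
and the derivative of the remainder is $O(1/|\omega|)$ as well. The leading matrix has constant determinant $\lambda/2$.

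Each of $M$ and $M^{-1}$ is thus a trigonometric polynomial plus a function in the Sobolev space $H^1(\mathbb R)$. The former is the Fourier transform of finitely many point masses. The latter is the Fourier transform of an integrable function. This defines $\tilde L$ and $\tilde L^{-1}$. The factorization follows because a finite measure is determined by its Fourier transform. ∎

*Proof of Lemma B.3.* For constant $U=(a,0)$, the functions $Z$ and $W$ do not depend on $u$. So $E=0$ by (9), and $\Phi=(\log Z,W)$. Solving (7) in powers of $a$ gives
$$\Gamma_0=G+\frac a3\,sG-\frac{a^2}6\,G^2+\cdots.$$
Let $\langle\cdot\rangle$ denote the average with weight $e^G$ over either $\mathbb R$ or $[-t,t]$. The first-order term is odd and contributes nothing. So the coefficient of $a^2$ in $\log Z$ or $\log I$ is $\langle s^2G^2/18-G^2/6\rangle$.

Since $G(\pm t)=0$, integration by parts on either domain gives
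$$\langle s^2G^2\rangle=\langle(sG^2)'\rangle=\langle5G^2-2t^2G\rangle.$$
The coefficient is therefore
$$-\frac19\langle G(t^2-G)\rangle=-\frac1{36}\langle t^4-s^4\rangle.$$

On the other hand, minus the second derivative of $(\cos\omega s-\cos\omega t)/\omega^2$ at $\omega=0$ is $(t^4-s^4)/12$. So $v=-\mathbf r''(0)$ is formed from the averages $\langle t^4-s^4\rangle/12$ in the same way. Hence $\Phi(ae_1)=\Phi(0)-a^2v/3+O(a^3)$. ∎

## Appendix C: Auxiliary Results

The analytic wave front set $WF_A(u)$ of a distribution $u$ consists of pairs of a point and a nonzero covector. It depends only locally on $u$. It is empty over a point exactly when $u$ is real analytic near that point [Hör90, §8.4].

**Fact C.1.**

(a) If a real analytic vector field annihilates $u$ on an open set, then it annihilates every covector of $WF_A(u)$ over that set [Hör90, Theorem 8.6.1].

(b) For a compactly supported distribution $u$ on $\mathbb R^k\times\mathbb R$, let $Ru(\theta,a)=\int u(y,a+\theta^\top y)\,dy$, in the sense of distributions. Then
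$$WF_A(Ru)=\Big\{\big((\theta,\,s-\theta^\top y),\ \sigma(y,1)\big):\ \sigma\ne0,\ \big((y,s),\ \sigma(-\theta,1)\big)\in WF_A(u)\Big\}.$$
The inclusion $\subseteq$ follows from [Hör90, Theorem 8.5.5], and $\supseteq$ follows from [MST23, Theorem 1.2]. The Bolker condition required there holds because $(\theta,a)$ and $\sigma(y,1)$ determine $(y,s,\sigma)$ uniquely and smoothly.

(c) (Kashiwara's watermelon theorem; see [DKSU09, §1.2].) Let $u$ be supported in a closed half-space with normal $\xi_0$, and let $x$ lie on its boundary. If $(x,\xi)\in WF_A(u)$, then $(x,\xi+t\xi_0)\in WF_A(u)$ for every real $t$ with $\xi+t\xi_0\ne0$.

**Fact C.2.** In the setting of Theorem 4.3(1), the following hold with probability $1-\delta$.

(a) For every intersection of at most three open or closed half-spaces in $\mathbb R^{d+1}$, the fraction of pairs $(x_i,\eta_i)$ in it is within $\varepsilon/2$ of its probability.

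(b) We have $\|\frac1n\sum_ix_ix_i^\top-I\|\le C\alpha\log(1/\alpha)$. For $\rho\in\{2\varepsilon,\alpha\}$ and every index set $Q$ with $|Q|\le\rho n$,
$$\Big\|\frac1n\sum_{i\in Q}x_ix_i^\top\Big\|\le C\rho\log(1/\rho).$$

Part (a) is the standard uniform convergence bound for a class of VC dimension $O(d)$. Part (b) is the resilience of sub-Gaussian samples [JLT20, Corollary 4], also recorded in [ADKS22, Proposition D.1].
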